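\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\ind}[1]{\mathbf{I}\left\{#1\right\}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{BISTRO Is Optimal: Rademacher Averages, Oracle Calls, and Regret in Contextual Bandits}
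\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best contextual bandit regret that can be guaranteed from the Rademacher average of the policy class. Suppose there are $n$ rounds, $d$ actions and i.i.d.\ covariates, the Rademacher average is at most $R$ for some $R\ge2$, and the learner may make $Q\ge (nd)^4$ calls to an empirical risk minimization (ERM) oracle. Up to universal constants, the minimax regret is
\[
\min\Big\{\,n,\ \ \frac{R^2}{\log R},\ \ \sqrt{dnR},\ \ (dnR^2)^{1/3}+\frac{R^2}{\log Q}\,\Big\}.
\]
The term $\sqrt{dnR}$ is the guarantee of the BISTRO algorithm of Rakhlin and Sridharan. Although its consequence for finite classes has been improved several times, the guarantee itself turns out to be optimal, even among methods that make $\exp(\sqrt{R^3/(dn)})$ calls. It is not statistically optimal, and a new algorithm, RUMOR, attains the rest of the trade-off. Our lower bounds use i.i.d.\ costs. They show that stochastic contextual bandits have a polynomial gap between statistical and oracle-efficient regret, even when the oracle is exact.
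\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a covariate, chooses one of $d$ actions, and is told the cost of that action only. Its performance over $n$ rounds is compared with that of the best policy in a class $\F$. Useful classes are too large to enumerate, so the learner is usually given an ERM oracle for $\F$. One would then like to have what supervised learning offers: a method that calls the oracle a modest number of times, and whose error is controlled by the Rademacher average of $\F$ under the actual covariate distribution.

Rakhlin and Sridharan \cite{RS16} gave such a method for i.i.d.\ covariates and arbitrary costs. If the expected Rademacher average on $n$ points is at most $R$, their algorithm BISTRO has regret $O(\sqrt{dnR})$, using unlabeled data and $d$ oracle calls per round. For a finite class, this is of order $n^{3/4}$. They pointed to uniform exploration and to one step of their analysis as possible sources of slack, and asked for an improvement.

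Subsequent work pursued this question for finite classes. Syrgkanis et al.\ \cite{SLKS16} and Banihashem et al.\ \cite{BHSS23} brought the regret down to $O(n^{2/3}(d\log|\F|)^{1/3})$. Buzaglo and Hazan \cite{BuH26} obtained the exponent $2/3$ without unlabeled data. Recently, Banihashem and Hajiaghayi \cite{BaH26} reached $\sqrt{dn\log|\F|}$ up to a logarithmic factor, the rate of EXP4 \cite{ACFS02} and of oracle-efficient methods for i.i.d.\ costs \cite{AHK14}. When complexity is measured by $\log|\F|$, then, an oracle is essentially as good as full knowledge of the class.

All of these improvements give up the parameter in which BISTRO's guarantee is stated. Since $R\le\sqrt{2n\log|\F|}$ for the smallest valid $R$, one might expect them to survive the substitution of $R^2/n$ for $\log|\F|$. In this paper we ask:
\begin{quote}
How much regret does a bound on the Rademacher average allow, and how does the answer depend on the number of oracle calls?
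\end{quote}
The answer, given in Theorem~\ref{thm:main}, is the formula in the abstract. For two actions, $R=\sqrt n$, and a budget of $Q$ calls, it reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
budget & $\log Q\le n^{1/4}$ & $n^{1/4}\le\log Q\le n^{1/3}$ & $\log Q\ge n^{1/3}$\\ \hline
minimax regret & $n^{3/4}$ & $n/\log Q$ & $n^{2/3}$\\
attained by & BISTRO & RUMOR & RUMOR
\end{tabular}
\end{center}
So the substitution fails in two ways. The bound $\sqrt{dn\log|\F|}$ would become $\sqrt d\,R$, which no algorithm achieves. The bound of \cite{BHSS23} would become $(dnR^2)^{1/3}$, which is achievable, but here only with $\exp(\Omega(n^{1/3}))$ calls. Both effects are due to partial feedback: if the whole cost vector is revealed, random playout has regret $O(R)$ in this example with a constant number of calls per round \cite{RSS12}.

Lower bounds for online learning with an ERM oracle are known for adversarial experts \cite{HK16}, smoothed covariates \cite{BDGR22}, and realizable transductive prediction \cite{Wu26}. For other interactive problems, \cite{GMR24,BPDS25} separate exploration from the associated supervised task. For realizable contextual bandits, minimax rates in terms of metric entropy appear in \cite{FR20}. We are not aware of an earlier statistical-computational gap in the ERM oracle model for i.i.d.\ contextual bandits, or of an earlier matching pair of bounds in terms of $R$.

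The proofs rest on three ideas.
\begin{itemize}
\item The first is an algorithmic form of Sudakov's minoration. We label an unlabeled sample with a policy, corrupt the labels, run ERM, and repeat with less noise. The output of this chain is close to any given policy with a probability that matches Sudakov's covering bound. Change-of-measure proofs of the minoration are familiar, and distributions with this property are known as fractional covers \cite{HKLM22}. The point of the chain is that it samples from one using only ERM.
\item The second is that a class which tolerates about $R$ exceptions can hide a good policy from the oracle \emph{even after exploration has begun to reveal it}. Suppose the good policy leaves a safe action on $W$ of the $n$ rounds. A blind guess finds such a departure with probability about $W/(dn)$, and the first $R$ or so successes can be absorbed as exceptions to other policies. The learner must pay either $dnR/W$ to explore or $W$ to abstain. The underlying device, a set of decoys that meets every heavy halfspace, is an $\varepsilon$-net \cite{HW87}. It was used against ERM oracles by Wu \cite{Wu26}, whose treatment of ties and adaptive queries we also use. Dughmi and Pour \cite{DP26} hide a random function behind nearly constant ones in a supervised problem.
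\item The third is a statistical lower bound that loses no logarithm. As in apple tasting \cite{HLL00} and in lower bounds for bandits with expert advice \cite{CIM25}, the safe action is uninformative. We follow the posterior weight of the true policy and count the successful guesses made while this weight is small.
\end{itemize}

Our result concerns the worst class with a given Rademacher average at a given horizon. The classes in the oracle lower bound shatter $\Omega(R)$ points, so there is no conflict with guarantees in terms of cardinality or VC dimension, and BISTRO need not be the best method for a particular class.

\section{Notation}

We write $[n]=\{1,\ldots,n\}$ and $x_{1:n}=(x_1,\ldots,x_n)$. Logarithms are natural, $\ind{\cdot}$ is an indicator, and $\ip{Y}{M}$ is the entrywise inner product of two matrices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Suprema over $\F$ are assumed to be measurable, as they are when $\F$ is countable.

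\section{Setup}
\label{sec:setup}

Let $n,d\ge2$, and let $\F$ be a nonempty class of maps $\X\to[d]$. The covariates $x_1,\ldots,x_n$ are i.i.d.\ from a distribution $P_x$, from which the learner may draw further samples. After seeing $x_t$, the learner draws $\pred_t$ from a distribution $q_t$ on $[d]$ and observes $c_t(\pred_t)$. The vector $c_t\in[0,1]^d$ may depend on $x_{1:t}$ and on Nature's private randomness, but not on the learner's actions. We study the expectation of
\[
\Reg=\sum_{t=1}^n c_t(\pred_t)-\min_{f\in\F}\sum_{t=1}^n c_t(f(x_t)).
\]

Following \cite{RS16}, we represent $f$ on a sample $x_{1:n}$ by the $d\times n$ matrix $M_f(a,t)=\ind{f(x_t)=a}$, and put $\Mhat[x_{1:n}]=\{M_f:f\in\F\}$. With $\beps$ a $d\times n$ matrix of independent uniform signs, define
\[
\Rad(\F;x_{1:n})=\En_{\beps}\max_{M\in\Mhat[x_{1:n}]}\ip{\beps}{M},
\qquad
\Rad_n(\F)=\En\,\Rad(\F;x_{1:n}).
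\]

\begin{definition}
A \emph{query} is a finite list of covariates $z_s$ and vectors $Y_s\in\reals^d$. The \emph{value oracle} returns $\min_{f\in\F}\sum_sY_s(f(z_s))$. When $\X$ is finite and ordered, the \emph{full oracle} also returns the entire table of the lexicographically first minimizer.
\end{definition}

Our algorithms use the value oracle on at most $2n$ points. Our lower bounds allow the full oracle, queries of any size, knowledge of $P_x$, and unlimited computation. Some convention on ties is needed for the full oracle, since otherwise the zero query could return the best policy.

\begin{definition}
Let $\V(n,d,R,Q)$ be the infimum, over learners that access $\F$ only through at most $Q$ calls to the value oracle, of the supremum of $\En[\Reg]$ over all $\X$, $P_x$, $\F$ and costs with $\Rad_n(\F)\le R$. The learner is told $n,d,R$ and $Q$.
\end{definition}

We use one result from \cite{RS16}, their Theorem~2. If $\Rad_n(\F)\le R$, then BISTRO with parameter $\gamma\in(0,1/d)$ makes $nd$ calls and has expected regret at most $2R/\gamma+nd\gamma$. Take $\gamma=\sqrt{2R/(nd)}$ if this is below $1/d$, and use $\Reg\le n$ otherwise. This gives
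\begin{align}
\label{eq:bistro}
\V(n,d,R,Q)\le2\sqrt{2dnR}\qquad\text{for } Q\ge nd.
\end{align}

\section{Covers from Noisy Relabeling}
\label{sec:cover}

In this section and the next, assume that $\Rad_n(\F)\le R$ and $2\le R\le n$. For a sample $x=x_{1:n}$, let
\[
H_x(f,g)=\sum_{t=1}^n\ind{f(x_t)\neq g(x_t)},\qquad \rho(f,g)=\En H_x(f,g).
\]
We also write $H(M,M')$ for the number of columns in which two matrices differ. The next lemma collects two standard facts. Its proof, like most proofs of lemmas below, is in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:distance}
Both $\En\sup_{f,g\in\F}(H_x-\rho)(f,g)$ and $\En\sup_{f,g\in\F}(\rho-H_x)(f,g)$ are at most $4R$. Moreover, $\rho(f,g)\le5R^2$ for all $f,g\in\F$. In particular, $\En\sup_{f,g\in\F}H_x(f,g)\le7R^2$.
\end{lemma}

\begin{definition}
Let $J=0$, or let $J\ge1$ satisfy $2^J\le R/2$. The \emph{relabeling chain of length $J$} draws an i.i.d.\ sample $z=z_{1:n}$ from $P_x$ and starts at the first element $M^0$ of $\Mhat[z]$. For $j=1,\ldots,J$, it draws a $d\times n$ matrix $Y^j$ of conditionally independent signs with mean $\lambda_jM^{j-1}$, where $\lambda_j=2^j/R$, and sets
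\[
M^j=\operatorname*{argmax}_{M\in\Mhat[z]}\ip{Y^j}{M},
\]
breaking ties lexicographically. Its output is $(z,M^J)$. The \emph{error} of the output at $f\in\F$ is
\[
\Delta(f)=\sup\{\rho(g,f):\ g\in\F,\ g\text{ is represented by }M^J\text{ on }z\}.
\]
\end{definition}

\begin{lemma}
\label{lem:chain}
If $J\ge1$, then for every $f\in\F$,
\[
\Prob\big(\Delta(f)\le8R^2\,2^{-J}\big)\ge\exp(-50\cdot2^J).
\]
\end{lemma}

The chain knows nothing about $f$. However, if its labels were generated from $f$, then $M^j$ would be within about $R/\lambda_j$ of $f$. Labels generated from $M^j$ would then be hard to tell from labels generated from $f$, even at twice the signal strength. The proof adds up these small divergences.

\section{The RUMOR Algorithm}

The algorithm runs $N$ independent chains, extends each output to the observed covariates, and aggregates the resulting experts by EXP4 \cite{ACFS02}.

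\begin{theorem}
\label{thm:rumor}
For every $N\ge2$, RUMOR (Algorithm~\ref{alg}) satisfies
\[
\En[\Reg]\ \lesssim\ R+\frac{R^2}{\log N}+\sqrt{\min\{dn,\,NR^2\}\log N}.
\]
\end{theorem}

\begin{algorithm}[hbtp]
\caption{RUMOR: \textbf{R}elabeling \textbf{U}nlabeled data with a \textbf{M}inimization \textbf{OR}acle}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $R\in[2,n]$ and an integer $N\ge2$
\STATE Let $J$ be the largest positive integer with $2^J\le\min\{R/2,(\log N)/100\}$, or $0$ if there is none.
\STATE Set $B=\min\{dn,14NR^2\}$ and $\eta=\sqrt{2(\log N)/B}$.
\STATE Run $N$ independent relabeling chains of length $J$.
\FOR{$t=1,\ldots,n$}
\STATE Observe $x_t$. For each $i\in[N]$, choose $a^i_t$ so that some policy in $\F$ agrees with the output of chain $i$ and takes the actions $a^i_{1:t}$ on $x_{1:t}$.
\STATE Let $w_t$ be the distribution on $[N]$ with $w_t(i)\propto\exp\big(-\eta\sum_{s<t}\tilde c_s(a^i_s)\big)$.
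\STATE Draw $\pred_t$ from $q_t(a)=\sum_iw_t(i)\ind{a^i_t=a}$.
\STATE Set $\tilde c_t(\pred_t)=c_t(\pred_t)/q_t(\pred_t)$, and $\tilde c_t(a)=0$ for $a\ne\pred_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The theorem is proved in Appendix~\ref{app:rumor}. Like BISTRO, the algorithm needs only ERM values.

\begin{lemma}
\label{lem:calls}
RUMOR can be implemented with at most $Nn^2d$ calls to the value oracle, each on at most $2n$ points.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:calls}}]
We find the first minimizer of a linear objective over $\Mhat[z]$ one column at a time. For each candidate action in the next column, add $1$ to every entry of the objective that conflicts with the candidate or with a column already fixed. The optimal value stays the same if some minimizer is consistent with these choices, and increases otherwise. We keep the first candidate with the smallest value. Thus each of $M^0,\ldots,M^J$ costs $nd$ calls. The same procedure with the zero objective, applied to the points $(z,x_{1:t})$, finds $a_t^i$ with $d$ calls. The total is $N(J+2)nd$, and $J+2\le2^{J+1}\le n$.
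\end{proof}

\section{Optimality of BISTRO and RUMOR}

We can now state our main result.

\begin{theorem}
\label{thm:main}
For all $n,d\ge2$, $R\ge2$, and integers $Q\ge(nd)^4$,
\begin{align}
\label{eq:main}
\V(n,d,R,Q)\ \asymp\ \min\Big\{\,n,\ \ \frac{R^2}{\log R},\ \ \sqrt{dnR},\ \ (dnR^2)^{1/3}+\frac{R^2}{\log Q}\,\Big\}.
\end{align}
The lower bound holds with finite $\X$, known $P_x$, i.i.d.\ pairs $(x_t,c_t)$, and the full oracle. If the learner knows $\F$, the minimax regret is of order $\min\{n,\ R^2/\log R,\ (dnR^2)^{1/3}\}$.
\end{theorem}

In particular, \eqref{eq:bistro} is tight up to a constant whenever $R\le n/d$ and $4\log(nd)\le\log Q\le\sqrt{R^3/(dn)}$. In this range, the learner who knows the class does better by a factor of order $(dn/R)^{1/6}$.

The theorem is derived in Appendix~\ref{app:main} from \eqref{eq:bistro}, Theorem~\ref{thm:rumor}, and the following two constructions. The first is statistical.

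\begin{lemma}
\label{lem:stat}
Let $W$ be an integer with $160\le W\le n/80$. There are a finite $\X$, a distribution $P_x$, and a class $\F$ with
\[
\Rad_n(\F)^2\lesssim W\log W+\frac{W^3}{nd}
\]
such that every learner, even one that knows $\F$ and $P_x$, has $\En[\Reg]\ge W/32$ for some i.i.d.\ pairs $(x_t,c_t)$.
\end{lemma}

The second limits what an oracle can reveal. For a set $U$ of policies on a finite domain and an integer $h$ understood from the context, let $U^+$ be the set of all policies that differ from some member of $U$ at no more than $4h$ points.

\begin{lemma}
\label{lem:oracle}
Let $Q\ge(nd)^4$, $h$ and $W$ be integers with
\begin{align}
\label{eq:conditions}
\log Q\le h,\qquad 4h\le W\le n,\qquad 10W^2\le n(d-1)h.
\end{align}
Let $P_x$ be uniform on $\X=[10n^2]$. There is a set $\G$ of at most $Q^4$ policies with the following property. For every learner making at most $Q$ calls to the full oracle, there are a policy $f^*$ and costs $c_t=c(x_t)$ such that the class $\F=\G^+\cup\{f^*\}$ satisfies
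\[
\Rad_n(\F)\le9\sqrt{W\log Q}+9h,
\]
and the learner, run with the oracle for $\F$, satisfies
\[
\En\sum_{t=1}^n\big[c_t(\pred_t)-c_t(f^*(x_t))\big]\ge W/16.
\]
\end{lemma}

We remark that these instances are statistically easy. A learner who is told $\F$ can run EXP4 on $\G\cup\{f^*\}$. Ignoring the exceptions costs $O(h)$ in expectation, so the regret is $O(h+\sqrt{dn\log Q})$. For $d=2$, $h\asymp\sqrt n$ and polynomial $Q$, the regret on the same instance is therefore $O(\sqrt{n\log n})$ with knowledge of the class and $\Omega(n^{3/4})$ with its oracle.

\section{Extensions}

BISTRO also runs with a relaxed or inexact oracle \cite{RS16}. Since Lemma~\ref{lem:oracle} bounds the regret against $f^*$ itself, it applies to these variants with the much smaller benchmark class
\[
\F_0=\G\cup\{f^*\},\qquad \log|\F_0|\le5\log Q.
\]
With an exact oracle for $\F_0$, the algorithm of \cite{BaH26} would have regret $O(\sqrt{dn\log Q}\,\log(nd))$.

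\subsection{Optimization over a superset}

Lemma~5 of \cite{RS16} allows the oracle to optimize over a superset $\widetilde{\mathcal M}\supseteq\Mhat$, such as an LP relaxation. The resulting regret is $O\big((dn\,\En\Rad(\widetilde{\mathcal M}))^{1/2}\big)$. Take $\F_0$ as the benchmark and the matrices of $\F\supseteq\F_0$ as the superset, with the parameters of Appendix~\ref{app:main}. This shows that the dependence on the width of the relaxation is optimal throughout the range stated after Theorem~\ref{thm:main}. Hence the improved rates for finite classes do not carry over to relaxed oracles, even for a benchmark of polynomial size.

\subsection{Approximate values}

Merge the repeated covariates of a query by adding their cost vectors. Call a value oracle \emph{$\delta$-accurate} if its error is at most $\delta$ times the largest absolute entry of the merged query.

\begin{lemma}
\label{lem:approx}
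Let $Q\ge(nd)^4$ and $\delta=8h$, where $h$ is an integer with $\log Q\le h\le n/160$. For every learner making at most $Q$ calls, there is an i.i.d.\ instance with at most $Q^4+1$ policies and a $\delta$-accurate oracle on which $\En[\Reg]\gtrsim\min\{n,\sqrt{dn\delta}\}$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
The choice $W=\lfloor\min\{n,\sqrt{n(d-1)h/10}\}\rfloor$ satisfies \eqref{eq:conditions}. Since $\F_0\subseteq\F\subseteq\F_0^+$, the exact value oracle for $\F$ is $8h$-accurate for $\F_0$. Apply Lemma~\ref{lem:oracle}.
\end{proof}

\section{Open Problems and Future Directions}

The hard classes in Lemma~\ref{lem:oracle} fit small samples perfectly, yet have a small Rademacher average at sample size $n$. It would be interesting to know the trade-off between regret and oracle calls when the averages $\Rad_m(\F)$ are prescribed for every $m\le n$.

Our lower bound treats the oracle as a black box. We do not know whether the same gap occurs for an explicit class with polynomial-time ERM under a standard hardness assumption.

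Finally, both algorithms use fresh unlabeled data, and our upper bounds assume that costs do not react to the learner's actions. The lower bounds remain valid without these assumptions, but we have not determined whether \eqref{eq:main} does.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:distance}}]
By symmetrization, each of the two expected suprema is at most $2\En\sup_{f,g}\sum_t\sigma_t\ind{f(x_t)\ne g(x_t)}$, where the $\sigma_t$ are independent uniform signs. Note that $\ind{a\ne b}=\En|\beps(a,t)-\beps(b,t)|$. By Jensen's inequality and the contraction principle \cite{LT91}, applied to $u\mapsto|u|$, this is at most
\[
2\En\sup_{f,g}\sum_t\sigma_t\big(\beps(f(x_t),t)-\beps(g(x_t),t)\big)=4\Rad_n(\F).
\]

Now fix $f,g$, and write $H=H_x(f,g)$, a binomial variable with mean $\rho=\rho(f,g)$. The quantity $\ip{\beps}{M_f-M_g}$ is a sum of $2H$ independent signs. Khintchine's inequality, with constant $1/\sqrt2$, gives
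\[
\Rad(\F;x)\ge\tfrac12\En_{\beps}|\ip{\beps}{M_f-M_g}|\ge\tfrac12\sqrt H .
\]
By H\"older's inequality, $\rho^3\le(\En\sqrt H)^2\,\En H^2\le4R^2(\rho^2+\rho)$. Hence $\rho\le4R^2+1\le5R^2$. The last claim follows from $4R\le2R^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Let $\Prob$ be the law of $(z,Y^1,\ldots,Y^J)$. Define a second law $\Prob_f$, with expectation $\En_f$, by giving $Y^j$ the mean $\lambda_jM_f$ instead of $\lambda_jM^{j-1}$. Here $M_f$ represents $f$ on $z$. The sample $z$ has the same distribution under both laws, and each $M^j$ is the same function of $(z,Y^j)$.

We first show that the chain approaches $f$ under $\Prob_f$. For $j\ge1$, we have $\ip{Y^j}{M^j-M_f}\ge0$ and $\ip{M_f}{M_f-M^j}=H(M^j,M_f)$. Therefore
\[
\lambda_jH(M^j,M_f)\le\max_{M\in\Mhat[z]}\ip{Y^j-\lambda_jM_f}{M}-\ip{Y^j-\lambda_jM_f}{M_f}.
\]
Given $z$, the last term has mean zero. By symmetrization, the maximum has mean at most $2\En\max_M\ip{\beps\circ Y^j}{M}$, where $\circ$ is the entrywise product. The matrix $\beps\circ Y^j$ consists of independent uniform signs, so
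\begin{align}
\label{eq:contract}
\En_fH(M^j,M_f)\le2R/\lambda_j=2R^2\,2^{-j}\qquad(j\ge1).
\end{align}
For $j=0$, Lemma~\ref{lem:distance} gives the bound $7R^2$. Since $\Delta(f)\le H(M^J,M_f)+\sup_{g,g'}(\rho-H_z)(g,g')$ and $2^J\le R/2$,
\[
\En_f\Delta(f)\le2R^22^{-J}+4R\le4R^22^{-J}.
\]
By Markov's inequality, the event $E=\{\Delta(f)\le8R^22^{-J}\}$ has $\Prob_f(E)\ge1/2$.

Next we compare the two laws. Given the past, the conditional laws of $Y^j$ differ only in the columns where $M^{j-1}\ne M_f$. In such a column, one entry has mean $\lambda_j$ instead of $0$, and another has mean $0$ instead of $\lambda_j$. As $\lambda_j\le1/2$, the column contributes a Kullback--Leibler divergence of
\[
\frac{\lambda_j}{2}\log\frac{1+\lambda_j}{1-\lambda_j}\le\frac{\lambda_j^2}{1-\lambda_j^2}\le\frac43\lambda_j^2 .
\]
The chain rule and \eqref{eq:contract} yield
\[
\KL(\Prob_f\|\Prob)\le\frac43\sum_{j=1}^J\lambda_j^2\,\En_fH(M^{j-1},M_f)\le\frac43\Big(28+4\sum_{j=2}^J2^j\Big)\le20\cdot2^J .
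\]
By data processing, $\Prob_f(E)\log(1/\Prob(E))\le\KL(\Prob_f\|\Prob)+\log2$. Thus $\Prob(E)\ge\frac14\exp(-40\cdot2^J)\ge\exp(-50\cdot2^J)$.
\end{proof}

\paragraph{Preliminaries for the lower bounds}
Rename the actions $0,1,\ldots,K$, where $K=d-1\ge d/2$. Put $\alpha=W/n$, and let $\nu$ be the distribution on actions with $\nu(0)=1-\alpha$ and $\nu(a)=\alpha/K$ for $a\neq0$. Both proofs choose a target policy $f^*$ at random. We condition on the learner's randomness, including its unlabeled data, so that the learner is deterministic, and average over this randomness at the end.

Call round $t$ a \emph{probe} if $\pred_t\ne0$, a \emph{hit} if $\pred_t=f^*(x_t)\ne0$, and a \emph{mistake} if $\pred_t\ne f^*(x_t)$. Let $\tau$ be the time of the $W$-th probe, or $n$ if there are fewer than $W$ probes. Let $S=\sum_{t\le n}\ind{f^*(x_t)\ne0}$. Then
\begin{align}
\label{eq:count}
S\ge W/2\ \text{ and at most $W/4$ hits by time $\tau$}\quad\Longrightarrow\quad\text{at least $W/4$ mistakes by time $\tau$}.
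\end{align}
Indeed, if there are $W$ probes, then at least $3W/4$ of them are mistakes. Otherwise $\tau=n$, and each of the $S$ rounds is a hit or a mistake. If $S$ is binomial with parameters $(n,\alpha)$, Chebyshev's inequality gives $\Prob(S<W/2)\le4/W$.

We also need a bound for sparse classes. Suppose $\mathcal A$ consists of at most $N\ge2$ policies, each with $P_x(g(x)\ne0)\le2\alpha$, and $\log N\le3W$. Then
\begin{align}
\label{eq:sparse}
\Rad_n(\mathcal A)\le4\sqrt{W\log N}.
\end{align}
To see this, write $\Rad_n(\mathcal A)=\En\max_g\sum_t[\beps(g(x_t),t)-\beps(0,t)]$. For each $g$ the summands are independent. For $\lambda\in(0,1]$, each has moment generating function at most $1+2\alpha\sinh^2\lambda\le\exp(3\alpha\lambda^2)$. Hence $\Rad_n(\mathcal A)\le(\log N)/\lambda+3W\lambda$, and we take $\lambda=\sqrt{(\log N)/(3W)}$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stat}}]
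Set
\[
h=20+\frac{10W^2}{nK},\qquad N=\lceil10\cdot3^hW^2\rceil .
\]
The assumptions on $W$ give $h\le W/4$ and $\log N\le3W$. Let $\X=\{0,\ldots,K\}^N$ and $P_x=\nu^{\otimes N}$, and let $\F$ consist of the coordinate maps $f_i(x)=x(i)$. The bound on $\Rad_n(\F)$ follows from \eqref{eq:sparse}.

Draw $I$ uniformly from $[N]$ and put $f^*=f_I$. Action $0$ always costs $1/2$. Given $I$ and the covariates, the other costs are independent Bernoulli variables, with mean $1/4$ if $a=f^*(x_t)$ and mean $3/4$ otherwise. Every mistake costs at least $1/4$ more than $f^*$ in conditional expectation.

Let $\Prob$ be the law of this experiment, and let $\Prob_0$ be the law under which all the Bernoulli means are $3/4$. Let $L_t(i)$ be the likelihood ratio of the first $t$ rounds of observations under $I=i$ relative to $\Prob_0$. A round multiplies this ratio by $3$ or $1/3$ if $\pred_t=f_i(x_t)\ne0$, and leaves it unchanged otherwise. The posterior distribution of $I$ is
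\[
\pi_t(i)=L_t(i)\Lambda_t/N,\qquad\text{where }\ \Lambda_t=N\Big/\sum_jL_t(j).
\]
The process $\Lambda_t$ is the likelihood ratio of the observations under $\Prob_0$ relative to $\Prob$. It is therefore a nonnegative $\Prob$-martingale of mean one. By the maximal inequality, with probability at least $9/10$ we have $\max_t\Lambda_t\le10$, and then
\begin{align}
\label{eq:posterior}
\pi_t(I)\le\frac{10}{N}\,3^{\#\{\text{hits up to time }t\}}\qquad\text{for all }t.
\end{align}

Call a hit at time $t$ \emph{light} if $\pi_{t-1}(I)\le W^{-2}$. Define
\[
u_t(i)=\pi_{t-1}(i)\ind{\pi_{t-1}(i)\le W^{-2}},\qquad
\zeta_t(a)=\sum_iu_t(i)\Big(\ind{x_t(i)=a}-\frac\alpha K\Big),\quad a\in[K].
\]
The covariate $x_t$ is independent of $I$ and of the past. Given the past observations and $x_t$, a probe is thus a light hit with probability
\[
\sum_iu_t(i)\ind{x_t(i)=\pred_t}\le\frac\alpha K+\zeta_t(\pred_t)\le\frac\alpha K+\frac1W+\frac W4\sum_{a=1}^K\zeta_t(a)^2 .
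\]
The coordinates of $x_t$ are independent, so $\En\sum_a\zeta_t(a)^2\le\alpha\,\En\sum_iu_t(i)^2\le\alpha W^{-2}$. There are at most $W$ probes and $n$ rounds up to time $\tau$. The expected number of light hits by then is at most
\[
W\Big(\frac\alpha K+\frac1W\Big)+\frac W4\cdot\frac{n\alpha}{W^2}=\frac{W^2}{nK}+\frac54\le\frac h{10}.
\]
With probability at least $9/10$, there are at most $h$ of them.

Suppose that this event and \eqref{eq:posterior} both hold. Then every hit up to time $\tau$ is light. Indeed, if all hits before time $t\le\tau$ are light, there are at most $h$ of them, and \eqref{eq:posterior} gives $\pi_{t-1}(I)\le10\cdot3^h/N\le W^{-2}$. So there are at most $h\le W/4$ hits by time $\tau$. By \eqref{eq:count}, the learner makes at least $W/4$ mistakes with probability at least $8/10-4/W\ge1/2$. Its expected regret, averaged over $I$, is at least $W/32$, and some value of $I$ attains this bound.
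\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:oracle}}]
Let $m=10n^2$, and let $\mu=\nu^{\otimes m}$ be the law of a random policy on $\X=[m]$. Call a policy \emph{sparse} if it is nonzero at no more than $2\alpha m$ points. Since $\alpha m=10nW\ge6h$, the Chernoff bound gives
\begin{align}
\label{eq:notsparse}
\mu(\text{not sparse})\le e^{-\alpha m/3}\le e^{-2h}\le Q^{-2}.
\end{align}
Note also that $Q\ge256$ and $W\ge4\log Q>22$.

\medskip\noindent\emph{The decoys.}
A \emph{halfspace} is a set of policies of the form $\{f:\sum_xY(f(x),x)<b\}$, with $Y\in\reals^{d\times m}$ and $b\in\reals$. There are $d^m$ policies, and affine halfspaces in $\reals^{dm}$ have VC dimension $dm+1$. By Sauer's lemma, the number of distinct halfspaces is at most
\[
(d^m+1)^{dm+1}\le\exp(2d^2m^2)\le\exp(50Q).
\]
Draw $Q^4$ policies independently from $\mu$, and let $\G$ consist of the sparse ones. If a halfspace $U$ has $\mu(U^+)\ge2Q^{-2}$, then by \eqref{eq:notsparse} the set $\G$ misses $U^+$ with probability at most $(1-Q^{-2})^{Q^4}\le\exp(-Q^2)$. By a union bound, we may fix $\G$ so that it meets $U^+$ for every such $U$. Since $\G$ meets $U^+$ exactly when $\G^+$ meets $U$,
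\begin{align}
\label{eq:net}
\mu(U^+)<2Q^{-2}\qquad\text{for every halfspace $U$ disjoint from }\G^+ .
\end{align}

\medskip\noindent\emph{The instance.}
Draw $f^*\sim\mu$ and put $\F=\G^+\cup\{f^*\}$. At covariate $x$, action $0$ costs $1/2$, and an action $a\ne0$ costs $\ind{a\ne f^*(x)}$. The difference $c_t(\pred_t)-c_t(f^*(x_t))$ is always nonnegative, and is at least $1/2$ on a mistake.

Suppose $f^*$ is sparse. The class $\F_0=\G\cup\{f^*\}$ has at most $Q^5$ members, and $5\log Q\le3W$. So \eqref{eq:sparse} gives $\Rad_n(\F_0)\le9\sqrt{W\log Q}$. Let $r$ be the number of rounds whose covariate has appeared before; then $\En r\le\binom n2/m\le1/20$. Each policy in $\F$ differs from a policy in $\F_0$ on at most $4h+r$ rounds. Hence
\[
\Rad_n(\F)\le\Rad_n(\F_0)+2(4h+1/20)\le9\sqrt{W\log Q}+9h.
\]

\medskip\noindent\emph{A reference run.}
Run the learner on these costs, but answer its queries with the full oracle for $\G^+$. These answers depend on the query only. Until the last step of the proof, probes, hits and $\tau$ refer to this reference run. We condition on $x_{1:n}$ and suppose that these covariates are distinct.

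The run learns about $f^*$ only through its probes, each of which tests whether $f^*(x_t)=\pred_t$ at a new point. Each probe is therefore a hit with conditional probability $\alpha/K$. By \eqref{eq:conditions}, the expected number of hits by time $\tau$ is at most $W\alpha/K\le h/10$, so
\begin{align}
\label{eq:fewhits}
\Prob(\text{more than $h$ hits by time }\tau)\le1/10.
\end{align}
Moreover, at any moment the posterior law $\mu'$ of $f^*$ is a product measure. Its marginal is a point mass at the location of a hit, is $\nu$ conditioned to avoid one nonzero action at the location of an unsuccessful probe, and is $\nu$ elsewhere.

Call a query \emph{early} if fewer than $W$ probes and at most $h$ hits precede it. This is determined by the history at the time of the query. At an early query, the total variation distances between the marginals of $\mu'$ and $\mu$ sum to at most $h+W\alpha/K\le1.1h$. Couple $f'\sim\mu'$ and $f\sim\mu$ optimally and independently at each point, and let $D$ be the number of points where they differ. Then
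\[
\Prob(D>4h)\le e^{-4h}\,\En e^D\le\exp\big(1.1(e-1)h-4h\big)\le e^{-2h}\le Q^{-2}.
\]
If $f'\in U$ and $D\le4h$, then $f\in U^+$. Together with \eqref{eq:net}, this shows that at an early query
\begin{align}
\label{eq:hidden}
\mu'(U)\le3Q^{-2}\qquad\text{for every halfspace $U$ disjoint from }\G^+ .
\end{align}

\medskip\noindent\emph{Comparing the two oracles.}
Merge a query into a matrix $Y\in\reals^{d\times m}$, and add $\theta a\,d^{-x}$ to its entry $(a,x)$. For small enough $\theta>0$, the perturbed objective orders all policies strictly, first by their original value and then lexicographically. Let $U$ be the set of policies whose perturbed value is below the minimum over $\G^+$. This is a halfspace disjoint from $\G^+$, and it is determined by the query. The oracles for $\F$ and $\G^+$ give different answers only if $f^*\in U$. By \eqref{eq:hidden} and a union bound over the at most $Q$ queries of the reference run,
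\begin{align}
\label{eq:agree}
\Prob(\text{the two oracles differ on some early query})\le3/Q.
\end{align}

\medskip\noindent\emph{Conclusion.}
Consider the event that the covariates are distinct, $f^*$ is sparse, $S\ge W/2$, and neither of the events in \eqref{eq:fewhits} and \eqref{eq:agree} occurs. Given distinct covariates, $S$ is binomial with parameters $(n,\alpha)$. The event therefore has probability at least
\[
1-\frac1{20}-\frac1{Q^2}-\frac4W-\frac1{10}-\frac3Q\ge\frac12 .
\]
On this event, every query made before the action of round $\tau$ is early. The actual run, which uses the oracle for $\F$, then coincides with the reference run through that action. By \eqref{eq:count} and $h\le W/4$, it makes at least $W/4$ mistakes. Thus, in the actual run,
\[
\En\Big[\ind{f^*\text{ is sparse}}\sum_{t=1}^n\big(c_t(\pred_t)-c_t(f^*(x_t))\big)\Big]\ge\frac12\cdot\frac W4\cdot\frac12 ,
\]
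and some sparse $f^*$ has the required properties.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:rumor}}
\label{app:rumor}

\paragraph{Covering a fixed policy}
Let $\Delta_i(f)$ be the error of chain $i$ at $f$. We claim that for every $f\in\F$,
\begin{align}
\label{eq:cover}
\En\min_{i\in[N]}\Delta_i(f)\lesssim R+\frac{R^2}{\log N}.
\end{align}
By Lemma~\ref{lem:distance}, $\Delta_i(f)\le5R^2$ always. If $J=0$, then $R<4$ or $\log N<200$, and this proves the claim. If $J\ge1$, then Lemma~\ref{lem:chain} shows that each chain has error at most $8R^22^{-J}$ with probability at least $N^{-1/2}$. By independence,
\[
\En\min_i\Delta_i(f)\le8R^22^{-J}+5R^2e^{-\sqrt N}.
\]
The claim follows because $2^{J+1}>\min\{R/2,(\log N)/100\}$.

\paragraph{The best expert}
By construction, for each $i$ there is a policy $g_i\in\F$ that agrees with the output of chain $i$ and has $g_i(x_t)=a^i_t$ for all $t$. Let $f^\circ$ be a best policy in hindsight, chosen as a function of $(x_{1:n},c_{1:n})$. Then
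\[
\min_i\sum_{t=1}^n\big[c_t(a_t^i)-c_t(f^\circ(x_t))\big]\le\min_iH_x(g_i,f^\circ)\le\min_i\Delta_i(f^\circ)+\sup_{f,g\in\F}(H_x-\rho)(f,g).
\]
The costs do not depend on the learner's actions, so $f^\circ$ is independent of the chains. By \eqref{eq:cover} and Lemma~\ref{lem:distance}, the right-hand side has expectation $\lesssim R+R^2/\log N$.

\paragraph{Aggregation}
Condition on the covariates, the costs and the chains; these determine all the $a^i_t$. Let $k_t$ be the number of distinct actions among $a^1_t,\ldots,a^N_t$. A round with $k_t=1$ neither changes $w_t$ nor contributes regret against any expert, so we discard it. On the remaining rounds, the exponential weights inequality for nonnegative losses gives, for every $i$,
\[
\sum_t\Big[\sum_aq_t(a)\tilde c_t(a)-\tilde c_t(a^i_t)\Big]\le\frac{\log N}\eta+\frac\eta2\sum_t\sum_aq_t(a)\tilde c_t(a)^2 .
\]
The estimate $\tilde c_t$ is unbiased at every recommended action, and $\sum_aq_t(a)\tilde c_t(a)^2$ has conditional mean at most $k_t$. The conditional expected regret against the best expert is thus at most $(\log N)/\eta+\frac\eta2\sum_tk_t\ind{k_t\ge2}$. Now
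\[
k_t\ind{k_t\ge2}\le\min\Big\{d,\ 2\sum_{i}\ind{a_t^i\ne a_t^1}\Big\},
\]
and $\En H_x(g_i,g_1)\le7R^2$ by Lemma~\ref{lem:distance}. Hence $\En\sum_tk_t\ind{k_t\ge2}\le B$, and the expected regret against the best expert is at most $\sqrt{2B\log N}$. Adding the bound of the previous paragraph proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $A=(dnR^2)^{1/3}$ and
\[
T_1=\min\Big\{n,\ \frac{R^2}{\log R},\ A\Big\},\qquad T_2=\min\Big\{n,\ \sqrt{dnR},\ \frac{R^2}{\log Q}\Big\}.
\]
For $R\ge n$, both $T_1$ and the right-hand side of \eqref{eq:main} equal $n$. The minimax regret is at most $n$ and is nondecreasing in $R$, so it suffices to treat $R\le n$. In this case $T_1\ge R$.

\paragraph{Upper bound}
The term $n$ is trivial, and $\sqrt{dnR}$ is given by \eqref{eq:bistro}. By Lemma~\ref{lem:calls}, RUMOR stays within the budget whenever $N\le\sqrt Q$. With $N=\lceil R\rceil\le n$, Theorem~\ref{thm:rumor} gives
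\[
\En[\Reg]\lesssim R+\frac{R^2}{\log R}+R^{3/2}\sqrt{\log R}\lesssim\frac{R^2}{\log R}.
\]
For the last term, let $D=(R^4/(dn))^{1/3}$, so that $R^2/D=\sqrt{dnD}=A$. If $D<1$, then $A>R^2$ and the preceding bound suffices. Otherwise take $N=\min\{\lceil e^D\rceil,\lfloor\sqrt Q\rfloor\}$. Then $\log N\asymp\min\{D,\log Q\}$, and Theorem~\ref{thm:rumor} gives $\En[\Reg]\lesssim A+R^2/\log Q$. A learner who knows $\F$ can simulate any number of calls. It may take $N=\lceil e^D\rceil$, and so achieves regret $\lesssim T_1$.

\paragraph{Lower bound: statistical part}
We show that the regret is $\gtrsim T_1$ even when $\F$ is known. Let $W=\lfloor\kappa T_1\rfloor$, for a universal constant $\kappa\le1/80$ to be fixed. Suppose first that $W\ge160$. Since $W\le R^2$,
\[
W\log W+\frac{W^3}{nd}\le(2\kappa+\kappa^3)R^2 .
\]
For $\kappa$ small enough, the class in Lemma~\ref{lem:stat} therefore has $\Rad_n(\F)\le R$, and the regret is at least $W/32\gtrsim T_1$.

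If $W<160$, then $T_1$ is bounded by a universal constant, and a constant lower bound suffices. Take $\X=\{0,1\}$ with $P_x(1)=1/n$, and the two policies $x\mapsto0$ and $x\mapsto x$. Then $\Rad_n(\F)\le1$. All actions are free at $x=0$. At $x=1$, one of the actions $0$ and $1$, chosen uniformly in advance, is free, and all others cost $1$. The first appearance of $x=1$ contributes expected regret at least $(1-1/e)/2$, and no round contributes negatively.

\paragraph{Lower bound: oracle part}
We show that the regret is $\gtrsim T_2$. If $T_2\le100R$, this follows from the statistical part and $T_1\ge R$. Otherwise $R^2/\log Q>100R$, so $R>100\log Q>500$. Take
\[
h=\lfloor R/18\rfloor,\qquad W=\lfloor T_2/400\rfloor .
\]
Then $h\ge R/20\ge\log Q$ and $n\ge W\ge R/4-1\ge4h$. Also
\[
10W^2\le\frac{dnR}{16000}\le n\cdot\frac d2\cdot\frac R{20}\le n(d-1)h .
\]
Thus \eqref{eq:conditions} holds. Since $W\log Q\le R^2/400$, the class in Lemma~\ref{lem:oracle} has $\Rad_n(\F)\le9R/20+R/2\le R$. The regret is at least $W/16\gtrsim T_2$.

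Finally, the right-hand side of \eqref{eq:main} is at most $T_1+T_2\le2\max\{T_1,T_2\}$, which completes the proof. \qed

\end{document}
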